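# REWEIGHTED ON-POLICY DISTILLATION HAS A CEILING ONLY UNDER MIRROR DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many methods for on-policy distillation multiply the teacher-matching loss of each turn by a nonnegative weight. Their theory describes a single update. It suggests that weights recover only the part of the policy gradient that points along the teacher. We determine what weights can achieve over a whole training run. We study a linear softmax student with at least four shared parameters, rich features, a teacher in the same family, and any analytic preconditioner.

Exactly two cases occur. If the optimizer is mirror descent up to a scalar learning rate, the student stays in a Bregman ball around the teacher, and we give the reachable set exactly. Otherwise, for almost every teacher, nonnegative weights can steer the student arbitrarily close to any path that avoids the teacher, and reach its endpoint exactly.

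Natural-gradient distillation belongs to the first case on single-turn tasks. On multi-turn tasks it generically belongs to the second, because actions change the later states. Reweighting can then reproduce any reinforcement-learning run with a teacher that knows nothing about the task. For binary decisions with regular feature densities, tracking a path away from the teacher to precision $\varepsilon$ takes training time $\Theta(\varepsilon^{-3})$, and batches of polynomial size suffice.

## 1 INTRODUCTION

On-policy distillation (OPD) samples rollouts from a student and moves the student toward a teacher at the visited states (Agarwal et al., 2024). For multi-turn agents, a growing family of methods weights this supervision by turn, increasingly with help from the terminal reward (Anonymous, 2026; Xu et al., 2026; Zhang et al., 2026). These methods compete to find better weights. We ask how good the best possible weights are, and whether the teacher limits them.

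The closest answer is the analysis of TACT (Anonymous, 2026). At each turn it projects the advantage onto the centered teacher signal. It identifies the projection with what distillation can provide and assigns the residual to a separate reinforcement step. That analysis treats one update, lets the distribution at each state move independently, and leaves open the higher-order effect of the states that an update moves. Once shared parameters and moved states are included, the limit it suggests disappears.

Shared parameters remove all but one dimension of the residual. At a turn where the student almost agrees with the teacher, the gradient is almost orthogonal to the parameter error. By choosing among such turns, a weighting rule can move the student sideways in any direction while drifting only slightly toward the teacher. The available updates fill a half-space.

Moved states remove the last dimension. On a single-turn task, the boundaries of these half-spaces fit together into level sets of the KL divergence to the teacher. The student cannot cross them outward. On a multi-turn task they generically do not fit together. A loop of sideways steps then ends farther from the teacher than it began, although every step descends the current distillation loss.

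- We prove a dichotomy for all analytic preconditioners. Either the optimizer is mirror descent and a Bregman ball is the ceiling, or almost every teacher allows every path that avoids it (Theorem 1).
- We show that the full natural policy gradient is a reweighted distillation step whenever the teacher's total gain is positive (Proposition 1). We also identify the covariance through which moved states remove the ceiling (Proposition 2).
- We prove matching upper and lower bounds on the time needed to track a path away from the teacher, with a finite-batch construction (Theorem 2).

## 2 RELATED WORK

**Reweighted distillation.** Anonymous (2026) and Xu et al. (2026) derive covariance criteria for local changes of the action distribution. Zhang et al. (2026) set turn weights from paired outcomes, and Jiang et al. (2026) study the interaction of reward and teacher gradients. Other work asks which teachers a student can fit (arXiv:2612.11322), or varies the teacher to realize a given logit gradient (arXiv:2612.40580). We fix the teacher and vary only the weights. We know of no earlier characterization of the resulting reachable set.

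**Steering a learner through its data.** Machine teaching selects examples to steer gradient descent (Liu et al., 2017; Lessard et al., 2019). Example weights can align the training gradient with another objective (Ren et al., 2018), and reordered clean batches can imitate adversarial gradients (Shumailov et al., 2021). These ideas anticipate our one-step result. Our main case has a further constraint: every available update points strictly toward the teacher, so no single step imitates an outward gradient. Moving sideways by nearly orthogonal projections is also the mechanism of Aharonov & Vardi (1980).

**Integrability and mirror descent.** Gradient flow in a Hessian metric is mirror flow (Gunasekar et al., 2021). Li et al. (2022) use Lie brackets to study which reparametrizations have this form. Nota & Thomas (2020) show that a common policy update is not a gradient. The local link between non-integrability and accessibility is due to Carathéodory (1909), and Hurwicz & Richter (1979) treat strictly monotone cycles in demand theory. Our Lemma 3 is close in spirit to the study of divergence potentials by Henmi & Kobayashi (2000). The local theory permits isolated surfaces that can be crossed in only one direction. Excluding them for almost every teacher is the main step of our global result.

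## 3 THE REACH OF TURN-LEVEL WEIGHTS

### 3.1 Reweighted Distillation as a Control System

A rollout has $M$ turns and a return $R\in[0,1]$. The state $s_m$ is the whole history before turn $m$, and the environment is arbitrary. Each turn is one choice from an action set of bounded size, which may depend on the state. Token-level weights are the case where each token is a turn. The student is

$$\pi_\theta(a\mid s)=\exp\big(\theta\cdot\psi(s,a)-A_s(\theta)\big),\qquad \theta\in\mathbb R^d,$$

with bounded features $\psi$ and expected return $\eta(\theta)$. The teacher is $\pi_{\theta_T}$, and $x=\theta-\theta_T$ is the parameter error. We assume no relation between the teacher and the reward.

The Fisher matrix of a turn is $F_s=\nabla^2A_s(\theta)$, and that of a rollout is $F(\theta)=\mathrm E_\theta\sum_m F_{s_m}$. The reverse KL divergence at $s$ equals $A_s(\theta_T)-A_s(\theta)+\nabla A_s(\theta)\cdot x$, so its gradient is $\xi(s)=F_sx$. OPD holds the visited states fixed when it differentiates. With weights $w(s)\in[0,1]$, its gradient is

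$$z(\theta,w)=\mathrm E_\theta\sum_m w(s_m)\,\xi(s_m).$$

A weight that depends on the rest of the rollout, including its return, acts through its conditional mean given $s_m$ and is therefore covered.

Let $G(\theta)$ be a symmetric positive definite preconditioner, real-analytic on $\mathbb R^d$ and independent of the teacher and the weights. Gradient descent has $G=I$, and the natural gradient has $G=F$. A **run** is a solution, on a finite time interval, of

$$\dot\theta=-G(\theta)^{-1}z(\theta,w_t) \tag{1}$$

for a measurable schedule $w_t(s)\in[0,1]$. A schedule has **finitely many classes** if one finite partition of the states makes every $w_t$ constant on each part.

A run **tracks** a path $\gamma:[0,1]\to\mathbb R^d$ within $\varepsilon$ if it has the same endpoints and $\|\theta(t)-\gamma(\sigma(t))\|\le\varepsilon$ for a continuous nondecreasing surjection $\sigma$ onto $[0,1]$.

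For comparison, suppose that every state has its own logits and $G=F$. Then (1) moves the logits of each state along the segment toward the teacher, and the limit suggested by per-turn projections holds for all time. We study shared parameters.

### 3.2 The Residual Has One Dimension

Let $Z_\theta$ be the convex set of all gradients $z(\theta,w)$. Define the **consensus cone**

$$C_\theta=\{h:\ h\cdot\xi(s_m)\ge0\text{ almost surely for every }m\}.$$

A step along $-h$ with $h\in C_\theta$ does not increase the divergence at any turn, to first order. The cone contains $x$. We call the environment **rich** if $C_\theta$ is exactly the ray through $x$ for every pair $\theta\ne\theta_T$.

**Lemma 1 (Available updates).**

*(a) The closed cone generated by $Z_\theta$ is $\{z:h\cdot z\ge0\text{ for all }h\in C_\theta\}$. Each interior point of this cone has a positive multiple in the interior of $Z_\theta$. This holds for any differentiable student and any teacher with bounded $\xi$.*

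*(b) The environment is rich if, at some turn with a fixed set of at least two actions, the array of differences $(\psi(s,a)-\psi(s,a_0))_{a\ne a_0}$ has a neighborhood of zero in its support.*

If $C_\theta=\{0\}$, every direction is available in one step. This is natural for a privileged teacher. For example, take two actions and let the weights see the hint. If the hint can give either sign to the teacher's correction, on a set of feature differences that spans $\mathbb R^d$, then $C_\theta=\{0\}$. A teacher that the student can represent is therefore the restrictive case.

The centered signal of TACT is $\tilde\ell_m=-x\cdot\nabla\log\pi_\theta(a_m\mid s_m)$. Its total gain and total variance are

$$g=\mathrm E_\theta\Big[R\sum_m\tilde\ell_m\Big]=-x\cdot\nabla\eta,\qquad V=\mathrm E_\theta\sum_m\tilde\ell_m^2=x^\top Fx .$$

**Proposition 1 (One update).** *Let the environment be rich, $G=F$, and $\theta\ne\theta_T$. If $g>0$, some nonnegative weights make the distillation step a positive multiple of the natural policy gradient $F^{-1}\nabla\eta$. For any $g$, the supremum of $v\cdot\nabla\eta$ over nonnegatively weighted steps $v$ with $\frac12v^\top Fv\le\Delta$ is*

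$$\sqrt{2\Delta\Big(\nabla\eta^\top F^{-1}\nabla\eta-\min\{g,0\}^2/V\Big)} .$$

A positive total gain suffices, however small it is and however many turns have negative gain.

### 3.3 The Ceiling Dichotomy

One restriction remains. Define the one-form $\omega_\theta(v)=x^\top G(\theta)v$. Every run satisfies

$$\omega(\dot\theta)=-\mathrm E_\theta\sum_m w_t(s_m)\,x^\top F_{s_m}x\le0. \tag{2}$$

We call a piecewise $C^1$ curve **descending** if $\omega(\dot\theta)<0$ throughout, including for one-sided derivatives. For $G=F$, the left side of (2) is the rate of change of the unweighted distillation loss on the current rollouts. The question is whether this restriction on each step restricts where a run can go.

**Theorem 1 (Ceiling dichotomy).** *Let the environment be rich and $d\ge4$. Exactly one of the following holds.*

*(i) $G=\lambda\nabla^2\Phi$ for smooth functions $\lambda>0$ and $\Phi$. Then, for every teacher, no run increases*

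$$D(\theta)=\Phi(\theta_T)-\Phi(\theta)-\nabla\Phi(\theta)\cdot(\theta_T-\theta).$$

*A point $\theta_1\ne\theta_0$ is reachable from $\theta_0$ if and only if $0<D(\theta_1)<D(\theta_0)$ and the two points lie in one path component of $\{D\ge D(\theta_1)\}$. The component condition is automatic when the ball $\{D<D(\theta_0)\}$ is bounded.*

*(ii) $G$ is not of this form. Then, for Lebesgue-almost every teacher $\theta_T$, every continuous path in $\mathbb R^d\setminus\{\theta_T\}$ can be tracked within every $\varepsilon>0$. In particular, any two students other than the teacher are reachable from each other.*

*In both cases the runs can be chosen descending and with finitely many classes.*

In case (i) with a bounded ball, the supremum of the return over all weighting rules is

$$\max\{\eta(\theta):D(\theta)\le D(\theta_0)\}.$$

Optimal reweighting then has the value of reinforcement learning constrained to a ball around the teacher. In case (ii) the supremum is $\sup_\theta\eta(\theta)$, from every start other than the teacher. The tracked path can be the trajectory of any reinforcement-learning algorithm for any reward, provided it avoids $\theta_T$.

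The proof studies the **twist**, the restriction of $d\omega$ to the hyperplane $\ker\omega$. Appendix C shows that the twist vanishes for all teachers exactly in case (i). Appendix D shows that, in case (ii), almost no teacher admits a hypersurface tangent to $\ker\omega$. Appendix E constructs the runs.

## 4 MOVED STATES: TRACKING A PATH FROM THE BATCH

### 4.1 The Twist of the Fisher Metric

Let $S_m=\sum_{l<m}\nabla\log\pi_\theta(a_l\mid s_l)$ be the score accumulated before turn $m$.

The **branching task** has three turns, with feature differences given by the coordinate vectors $e_1,e_2,e_3$. The first and third turns are always binary choices. The second is a binary choice if the first action was 1, and otherwise offers a single action.

**Proposition 2 (Moved states create the twist).** *Let the environment be rich. Then $F$ is analytic and positive definite, and $G=F$ has the following properties.*

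*(a) For all $u,v$,*

$$d\omega(u,v)=\mathrm E_\theta\sum_m\Big[(u\cdot S_m)(v\cdot\xi(s_m))-(v\cdot S_m)(u\cdot\xi(s_m))\Big]. \tag{3}$$

*(b) If the law of the features at each turn does not depend on the policy, case (i) holds, and $D$ is the KL divergence from the student's rollouts to the teacher's. This includes every single-turn task.*

*(c) Mix the environment with the branching task, drawn with probability $\mu\in(0,1)$. Case (ii) holds for all but at most two values of $\mu$. If the original environment is as in (b), it holds for every $\mu$.*

Equation (3) pairs earlier actions with later distillation gradients. It consists entirely of the effect of moved states, which a single OPD update ignores.

### 4.2 Training Time and Batch Size

Suppose that each turn has at most two actions. At a binary turn, let $\phi(s)$ be the feature difference, with $\|\phi\|\le B$, and let $p(s)$ be the probability of action 1. Define the measure

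$$\nu_\theta=\mathrm E_\theta\sum_m p(s_m)(1-p(s_m))\,\delta_{\phi(s_m)},$$

where the sum is over binary turns. The features are **spread** on a set of parameters if there is $b>0$ such that, throughout this set, every two-dimensional orthogonal projection of $\nu_\theta$ has a density $f$ with

$$b\,\mathbf 1\{\|r\|\le b\}\le f(r)\le b^{-1}\exp(-b\|r\|). \tag{4}$$

This holds on compact sets when the feature differences have bounded densities, one of which is bounded below near zero.

**Theorem 2 (Cost of moving away from the teacher).** *Fix any teacher and a $C^1$ path $\gamma$. Let the features be spread on a compact neighborhood of $\gamma$ that excludes $\theta_T$. For all sufficiently small $\varepsilon$:*

*(a) If the twist is nonzero along $\gamma$, a run of duration $O(\varepsilon^{-3})$ tracks $\gamma$ within $\varepsilon$.*

*(b) If $\int_\gamma\omega>0$, every run that tracks $\gamma$ within $\varepsilon$ has duration $\Omega(\varepsilon^{-3})$.*

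*(c) Under the condition of (a), consider the updates*

$$\theta\leftarrow\theta-G(\theta)^{-1}\frac1N\sum_{i=1}^N\sum_m w_{im}\,\xi(s_{im}),\qquad w_{im}\in[0,1],$$

*each on $N=O\big(M^2B^4\varepsilon^{-6}\log\frac1{\varepsilon\delta}\big)$ fresh student rollouts. With probability at least $1-\delta$, a sequence of $O(\varepsilon^{-3})$ such updates stays on the curve from (a) and ends exactly at $\gamma(1)$. Each update obtains its weights from one linear program.*

*The constants depend on $b$, on $\gamma$ and its distance from the teacher, on local bounds for $G$, $G^{-1}$ and two derivatives of $G$, and on the twist. They have no further dependence on $d$.*

A descending path can be followed exactly in a time independent of $\varepsilon$. Under the conditions of Theorem 2, a path with $\int_\gamma\omega>0$ costs $\Theta(\varepsilon^{-3})$. A separate reinforcement step therefore buys speed, even where it adds no reachable policy.

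## 5 EXAMPLE

Take one binary turn with $\phi$ uniform on the unit ball of $\mathbb R^d$, $d\ge4$. Action 1 is correct exactly when $\phi_1>0$. Place the teacher near $-Le_1$ with $L$ large, so that it is almost always wrong. Start the student at KL divergence $\delta>0$ from the teacher.

By Proposition 2(b) and Pinsker's inequality, every natural-gradient run has success at most $\eta(\theta_T)+\sqrt{\delta/2}$. This is close to zero, even for weights chosen with full knowledge of the reward.

Now replace a fraction $\mu>0$ of the tasks by the branching task, and give that task zero reward. For almost every such teacher, nonnegative weights take the same student to $Le_1$, whose success tends to $1-\mu$ as $L$ grows. The distillation loss on the current rollouts decreases at every instant of this run. With plain gradient descent in the same mixed environment, the student stays within distance $\|\theta_0-\theta_T\|$ of the teacher.

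## 6 CONCLUSION

With shared parameters and rich features, the limit on reweighted distillation is set by the geometry of the optimizer. Mirror descent confines the student to a ball around the teacher. Every other analytic preconditioner leaves it unconfined for almost every teacher, and moved states generically put the multi-turn natural gradient in this second class.

Gains from reward-dependent weights therefore need not come from the teacher's knowledge. Rerunning a weighting method with an uninformative teacher is a natural control.

# Appendix

## A NOTATION AND CITED RESULTS

Write $W(\theta)=G(\theta)x$, so that $\omega(v)=W\cdot v$ and $d\omega(u,v)=v\cdot\partial_uW-u\cdot\partial_vW$. A **barrier** is a smooth hypersurface in $\mathbb R^d\setminus\{\theta_T\}$, however small, whose tangent space at each point is $\ker\omega$.

We use three results from geometry.

1. **Orbit theorem** (Sussmann, 1973). For a family of smooth vector fields on a manifold, the set reached from a point by finitely many forward and backward flows is an immersed submanifold. Every field of the family is tangent to it.
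2. **Stratification** (Łojasiewicz; see Bierstone & Milman, 1988). A subset of Euclidean space defined by finitely many analytic equations and inequalities is a countable union of analytic submanifolds.
3. **Sard's theorem.** For a smooth map from a $k$-dimensional manifold to $\mathbb R^d$, the preimage of almost every point is empty or a submanifold of dimension $k-d$.

## B AVAILABLE UPDATES AND THEIR REALIZATION

**Regularity.** An expectation under $\pi_\theta$ is an expectation under $\pi_0$, weighted by a product of $M$ softmax ratios. The features are bounded. These ratios and $F_s$ therefore extend to uniformly bounded holomorphic functions near each real $\theta$. Thus $F$ is analytic, and $z(\theta,w)$ is locally Lipschitz in $\theta$, uniformly in $w$. Solutions of (1) are unique. Since $\theta_T$ is stationary for every schedule, no other point reaches it in finite time.

If $h^\top Fh=0$, then $F_{s_m}h=0$ almost surely, so both $h$ and $-h$ lie in $C_\theta$. Richness forces $h=0$. Hence $F$ is positive definite.

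**Proof of Lemma 1.** (a) We have $h\cdot z(\theta,w)\ge0$ for all $w$ if and only if $h\in C_\theta$. For the forward direction, take $w=\mathbf 1\{h\cdot\xi<0\}$. The bipolar theorem gives the closed cone.

A convex set and its closure have the same interior. An interior point $z$ of the closed cone is thus interior to a simplex whose vertices are multiples of points of $Z_\theta$. Since $Z_\theta$ is convex and contains zero, every sufficiently small positive multiple of this simplex lies in $Z_\theta$.

(b) Let $h\in C_\theta$. The quantity $h^\top F_sx$ is continuous in the array of differences, so it is nonnegative on the support. At the array $(u,0,\dots,0)$, the matrix $F_s$ is a positive multiple of $uu^\top$. Hence $(h\cdot u)(x\cdot u)\ge0$ for all small $u$. This forces $h$ to be a nonnegative multiple of $x$. ∎

**Proof of Proposition 1.** By Lemma 1, the steps $v=-F^{-1}z$, at arbitrary scale, include the open half-space $\{x^\top Fv<0\}$ and lie in its closure. The vector $n=F^{-1}\nabla\eta$ has $x^\top Fn=-g$, which proves the first claim.

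The $F$-orthogonal projection of $n$ onto the closed half-space is $n+\min\{g,0\}\,x/V$. Its squared $F$-norm is $n^\top Fn-\min\{g,0\}^2/V$. The supremum of $v^\top Fn$ over this half-space, within $F$-norm $\sqrt{2\Delta}$, is $\sqrt{2\Delta}$ times the norm of the projection. ∎

**Lemma 2 (Realization).** *A piecewise $C^1$ curve with $-G\dot\theta\in\operatorname{int}Z_\theta$ throughout is a run with finitely many classes. In a rich environment, every descending curve has this property after it is slowed down.*

*Proof.* Work on one closed $C^1$ piece, and put $z(t)=-G\dot\theta(t)$. At a time $t_0$, the point $z(t_0)$ is interior to a simplex with vertices $z(\theta(t_0),w_j)$, $0\le j\le d$. By approximation, each $w_j$ can be taken to have finitely many values.

For $t$ near $t_0$, continuity gives $z(t)=\sum_j\lambda_j(t)\,z(\theta(t),w_j)$ with continuous positive coefficients that sum to one. The schedule $\sum_j\lambda_j(t)w_j$ realizes the curve there. Finitely many such intervals cover the piece, and the level sets of all the $w_j$ generate a finite partition.

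A descending curve has $x\cdot z(t)>0$. By Lemma 1, $\kappa z(t_0)$ is interior to $Z_{\theta(t_0)}$ for some $\kappa>0$. This persists for nearby times by the simplex argument, and for smaller $\kappa>0$ by convexity. Compactness gives one $\kappa$ for the whole curve. ∎

## C VANISHING TWIST FORCES MIRROR DESCENT

Define the one-forms $\alpha_i=\sum_jG_{ij}\,d\theta_j$, which form a basis at every point. Then $\omega=\sum_ix_i\alpha_i$. Symmetry of $G$ gives $\sum_i d\theta_i\wedge\alpha_i=0$, so $d\omega=\sum_ix_i\,d\alpha_i$. Therefore

$$\omega\wedge d\omega=Q_\theta(\theta-\theta_T),\qquad Q_\theta(x)=\Big(\sum_ix_i\alpha_i\Big)\wedge\Big(\sum_jx_j\,d\alpha_j\Big). \tag{5}$$

The map $Q_\theta$ is a quadratic form in $x$ with values in three-forms. Its coefficients are analytic in $\theta$ and independent of the teacher. The twist at $\theta\ne\theta_T$ vanishes exactly when (5) does.

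**Lemma 3 (Rigidity).** *For $d\ge3$, $Q$ vanishes identically if and only if $G=\lambda\nabla^2\Phi$ with $\lambda>0$.*

*Proof.* If $G=\lambda\nabla^2\Phi$, then $\sum_ix_i\alpha_i=\lambda\,d(x\cdot\nabla\Phi)$ for each constant vector $x$. Hence $Q=0$.

Conversely, let $Q=0$. Taking $x=e_i$ gives $\alpha_i\wedge d\alpha_i=0$. Thus $d\alpha_i=\beta_i\wedge\alpha_i$ for a unique smooth form $\beta_i=\sum_{k\ne i}b_{ik}\alpha_k$.

Taking $x=e_i+e_j$ gives $(\beta_i-\beta_j)\wedge\alpha_i\wedge\alpha_j=0$, so $b_{ik}=b_{jk}$ whenever $k\notin\{i,j\}$. Call this common value $b_k$ and put $\beta=\sum_kb_k\alpha_k$. Then $d\alpha_i=\beta\wedge\alpha_i$ for all $i$.

Differentiating gives $d\beta\wedge\alpha_i=0$ for all $i$, and hence $d\beta=0$ because $d\ge3$. On $\mathbb R^d$ we can write $\beta=d\log\lambda$. Each $\alpha_i/\lambda$ is then closed, so it equals $d\Psi_i$ for a function $\Psi_i$. The Jacobian of $\Psi$ is the symmetric matrix $G/\lambda$. Therefore $\Psi=\nabla\Phi$ for some $\Phi$. ∎

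## D ALMOST EVERY TEACHER HAS NO BARRIER

**Lemma 4 (No barriers).** *If $d\ge4$ and $Q$ is not identically zero, almost every $\theta_T$ has no barrier.*

*Proof.* Write $Q_\theta(x,v)$ for the symmetric bilinear form associated with $Q_\theta$. Its radical is the subspace $\{x:Q_\theta(x,\cdot)=0\}$.

**The radical is small.** We claim that the radical has codimension at least two whenever $Q_\theta\ne0$. Otherwise $Q_\theta(x)=l(x)^2\,\Xi$ for a nonzero linear form $l$ and a nonzero three-form $\Xi$. By (5), $(\sum_ix_i\alpha_i)\wedge Q_\theta(x)=0$. Thus $(\sum_ix_i\alpha_i)\wedge\Xi=0$ whenever $l(x)\ne0$, and by continuity for all $x$. In dimension at least four, a three-form whose wedge with every one-form vanishes is zero. This proves the claim.

**Equations on a barrier.** On a barrier, $\omega$ restricts to zero, and therefore so does $d\omega$. Hence $Q_\theta(\theta-\theta_T)=0$ at each of its points. Differentiating this identity along tangent vectors gives

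$$Q_\theta(x)=0,\qquad(\partial_vQ_\theta)(x)+2Q_\theta(x,v)=0\quad\text{whenever }x^\top G(\theta)v=0. \tag{6}$$

Here $\partial_v$ acts on the coefficients of $Q_\theta$, with $x$ held fixed.

Let $\mathcal B\subset\mathbb R^{2d}$ be the set of pairs $(\theta,x)$ with $Q_\theta\ne0$ and $x\ne0$ that satisfy (6). It suffices to impose (6) for the $d$ vectors $v=(x^\top Gx)e_i-(Gx)_ix$, which span the hyperplane. Stratification therefore writes $\mathcal B$ as a countable union of submanifolds.

**A scaling argument.** Suppose that $(\theta,x)$ and $(\theta,tx)$ both lie in $\mathcal B$, with $t\notin\{0,1\}$. The admissible vectors $v$ are the same for both pairs. The two terms in the second equation of (6) scale as $t^2$ and $t$, so each vanishes separately. Thus $Q_\theta(x,v)=0$ on a hyperplane complementary to $x$. Also $Q_\theta(x,x)=0$. Hence $x$ lies in the radical.

**The dimension of $\mathcal B$.** Fix $\theta$, and suppose that the fiber $\{x:(\theta,x)\in\mathcal B\}$ contains a hypersurface $H$. The radical has codimension at least two, so $H$ has a point $x$ outside it. Some scalar component $q$ of $Q_\theta$ then has a nonzero gradient at $x$.

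Near $x$, the set $\{q=0\}$ is a hypersurface containing $H$, so the two coincide there. This set is a cone, so $tx\in H$ for all $t$ near 1. The scaling argument puts $x$ in the radical, a contradiction.

No fiber therefore contains a hypersurface. It follows that every submanifold of $\mathcal B$ has dimension at most $2d-2$. Indeed, on a larger one, apply the constant rank theorem at a point where the projection to $\theta$ has maximal rank. It gives a submanifold of dimension at least $d-1$ inside one fiber.

**Barriers on which $Q_\theta$ vanishes.** Choose a coefficient $f(\theta)$ of $Q_\theta$ that is not identically zero. For each multi-index $a$, define

$$H_a=\{\partial^af=0,\ \nabla\partial^af\ne0\},\qquad\mathcal B_a=\{(\theta,x):\theta\in H_a,\ G(\theta)x\in\mathbb R\,\nabla\partial^af(\theta)\}.$$

Each nonempty $\mathcal B_a$ is a manifold of dimension $d\le2d-2$.

Suppose that $Q_\theta=0$ throughout a barrier. Since $f$ is analytic and nonzero, there is a largest $k$ such that all its derivatives of order at most $k$ vanish throughout the barrier. For some $a$ with $|a|=k$, the gradient of $\partial^af$ is nonzero at a point of the barrier. Near that point the barrier coincides with $H_a$. Its normal is $Gx$, so $(\theta,\theta-\theta_T)\in\mathcal B_a$ there.

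**Conclusion.** Every barrier thus has an open piece whose lift $\{(\theta,\theta-\theta_T)\}$ lies in $\mathcal B$ or in some $\mathcal B_a$. These sets form a countable union of manifolds of dimension at most $2d-2$, and they do not depend on the teacher.

Apply Sard's theorem to the map $(\theta,x)\mapsto\theta-x$ on each manifold. For almost every $\theta_T$, the combined preimage is a countable union of manifolds of dimension at most $d-2$. It cannot contain the lift, which has dimension $d-1$. ∎

## E PROOF OF THE DICHOTOMY

**Case (i), necessity.** We have $\nabla D=\nabla^2\Phi\,x$, so $\omega=\lambda\,dD$. By (2), $D$ never increases. Equality in (2) forces $w_t(s_m)F_{s_m}x=0$ almost surely, and hence $\dot\theta=0$. A run from $\theta_0$ to a different point $\theta_1$ therefore has $D(\theta_1)<D(\theta_0)$ and stays in $\{D\ge D(\theta_1)\}$.

The function $D$ increases strictly from zero along every ray from $\theta_T$, since $x\cdot\nabla D>0$. The run does not reach $\theta_T$, so $D(\theta_1)>0$.

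**Case (i), sufficiency.** The map $\theta\mapsto(x/\|x\|,D(\theta))$ is a diffeomorphism from $\mathbb R^d\setminus\{\theta_T\}$ onto an open subset of $S^{d-1}\times(0,\infty)$. This image is closed under decreasing the second coordinate.

Put $r=D(\theta_1)$, and project a connecting path in $\{D\ge r\}$ radially onto $\{D=r\}$. This level set is a smooth manifold. We thus obtain a smooth path $(u(\sigma),r)$ from the ray of $\theta_0$ to $\theta_1$.

For small $\delta>0$, the path $(u(\sigma),r+\delta(1-\sigma))$ remains in the image and starts below the level $D(\theta_0)$. It is descending. Precede it by radial descent from $\theta_0$ and apply Lemma 2.

If the ball is bounded, every ray meets $\{D=r\}$. This level set is then a sphere, and the component condition holds.

**Case (ii).** By Lemmas 3 and 4, almost every teacher has no barrier. Fix such a teacher and a connected open set $O\subset\mathbb R^d\setminus\{\theta_T\}$. We show that any $\theta_0,\theta_1\in O$ are joined by a descending curve in $O$.

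The fields $Y_i=e_i-x\,\omega(e_i)/\omega(x)$ span $\ker\omega$. By the orbit theorem, their orbits in $O$ have dimension at least $d-1$. An orbit of dimension $d-1$ would contain a barrier. All orbits are therefore open, and the connected set $O$ is a single orbit.

Put $\theta_2=\theta_1+\delta(\theta_1-\theta_T)$. For small $\delta$, the segment from $\theta_2$ to $\theta_1$ is descending and lies in $O$. The same holds for segments to $\theta_1$ from a small neighborhood $U$ of $\theta_2$.

Join $\theta_0$ to $\theta_2$ by finitely many flows of the fields $\pm Y_i$. Replace each field by $\pm Y_i-\delta'x$. The new curve is descending, because $\omega(x)>0$. For small $\delta'>0$, continuous dependence keeps it inside $O$ and puts its endpoint in $U$. Append the segment to $\theta_1$.

To track $\gamma$, split it into finitely many arcs, each inside an open ball of diameter at most $\varepsilon$ that excludes $\theta_T$. Join the endpoints of each arc by a descending curve in its ball, and apply Lemma 2. ∎

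**Output layers.** The argument for case (ii) needs richness only inside $O$. This covers a softmax output layer with at least three actions and rows $\theta_a\in\mathbb R^k$, $k\ge3$, taken modulo a common shift. Suppose that, for every pair of actions, the turns that offer only this pair have hidden vectors whose support contains a neighborhood of zero.

Let $O$ be the set where no three rows of $x$ are collinear. For $\theta\in O$ and $h\in C_\theta$, the proof of Lemma 1(b) gives $h_a-h_{a'}=\lambda_{aa'}(x_a-x_{a'})$ with $\lambda_{aa'}\ge0$. Summing around each triangle shows that all these coefficients agree, so richness holds on $O$.

The complement of $O$ is algebraic of codimension $k-1\ge2$, so $O$ is open, dense and connected. In case (ii), for almost every teacher, all points of $O$ are reachable from each other.

## F THE TWIST OF THE FISHER METRIC

**Proof of Proposition 2.** Appendix B gives analyticity and definiteness.

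(a) Differentiating the law of $s_m$ and the integrand gives

$$\partial_uF=\mathrm E_\theta\sum_m\big[(u\cdot S_m)F_{s_m}+\partial_uF_{s_m}\big].$$

By Appendix C, $d\omega(u,v)=v^\top(\partial_uF)x-u^\top(\partial_vF)x$. The terms containing derivatives of $F_s$ cancel, because $\nabla^3A_s$ is symmetric. The remaining terms are (3).

(b) Take $\Phi(\theta)=\mathrm E\sum_mA_{s_m}(\theta)$ under the fixed feature laws. Then $F=\nabla^2\Phi$, and $D$ is the expected sum of the per-turn divergences. By the chain rule, this is the divergence between the rollout laws.

(c) The mixture is rich, since adding states can only shrink the consensus cone and the cone always contains $x$. Put $p_i=1/(1+\exp(-\theta_i))$ and $q_i=p_i(1-p_i)$. The branching task has Fisher matrix $\operatorname{diag}(q_1,p_1q_2,q_3,0,\dots,0)$. For this matrix,

$$\sum_ix_i\,d\alpha_i=q_1q_2x_2\,d\theta_1\wedge d\theta_2,\qquad Q_\theta(x)=q_1q_2q_3\,x_2x_3\,d\theta_1\wedge d\theta_2\wedge d\theta_3 .$$

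The Fisher matrix of the mixture is affine in $\mu$, so $Q_\theta(x)$ has degree at most two in $\mu$. When $x_2x_3\ne0$, it is nonzero at $\mu=1$. It therefore vanishes for at most two values of $\mu$, and Lemma 3 gives case (ii) for all others.

If the original environment is as in (b), it contributes nothing to $d\alpha_i$. The coefficient of $d\theta_1\wedge d\theta_2\wedge d\theta_3$ in $Q_\theta(x)$ is then $\mu q_1q_2x_2(Fx)_3$. Since $F$ is invertible, this is nonzero for some $x$. ∎

## G TRAINING TIME AND BATCH SIZE

All estimates take place in the compact neighborhood from Theorem 2. The letter $C$ denotes constants with the dependence stated there.

**Lemma 5 (Cost of a sideways step).** *There are $b_1,C_1>0$ with the following properties.*

*(a) Every $z\in Z_\theta$ satisfies $\|z\|\le C_1(x\cdot z)^{2/3}$.*

*(b) Every $z$ with $x\cdot z>0$ and $\|z\|<b_1(x\cdot z)^{2/3}$ is interior to $Z_\theta$.*

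*Proof.* The norm $\|x\|$ is bounded above and below, and $z$ is linear in $x$ for fixed $\nu_\theta$. We may therefore take $\|x\|=1$. Put $a=x\cdot z$. For a unit vector $y\perp x$, use the coordinates $r_1=x\cdot\phi$ and $r_2=y\cdot\phi$.

(a) For every $\rho>0$,

$$|r_1r_2|\le r_1^2/\rho+|r_1r_2|\,\mathbf 1\{|r_1|\le\rho|r_2|\}.$$

Multiply by the weight, which is at most one, and integrate. The upper bound in (4) gives $|y\cdot z|\le a/\rho+C\rho^2$. Take $\rho=a^{1/3}$, or let $\rho\to0$ if $a=0$. Since also $a\le C$, we get $\|z\|\le C_1a^{2/3}$.

(b) The support function of $Z_\theta$ is

$$h(n)=\int\big((n\cdot\phi)(x\cdot\phi)\big)^+\,d\nu_\theta .$$

We check that $n\cdot z\le h(n)$ for all $n$. This is immediate for $n=-x$.

For $n=y-kx$ with $k\ge1$,

$$n\cdot z\le b_1a^{2/3}-ka\le b_1^3/k^2 .$$

Integrating over $r_2\in[b/3,b/2]$ and $r_1\in[0,b/(6k)]$ gives $h(n)\ge b^5/(2592k^2)$.

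Every remaining unit direction $n$ makes an angle of at least $\pi/4$ with $-x$. Integrating over the disk in (4) gives $h(n)\ge b_2$, for some $b_2>0$ that depends only on $b$. The hypothesis and $a\le\|z\|$ imply $n\cdot z\le\|z\|<b_1^3$.

Choose $b_1^3\le\min\{b_2,b^5/2592\}$. The set described in (b) then lies in the closure of $Z_\theta$. It is open and $Z_\theta$ is convex, so it lies in the interior. ∎

**Proof of Theorem 2(a).** It suffices to track within $O(\varepsilon)$ when $\varepsilon^{-2}$ is an integer. Split $[0,1]$ into $\varepsilon^{-2}$ equal intervals. On one of them, $\gamma$ starts at a point $P$ and ends at $P+\varepsilon^2y$, with $\|y\|\le C$.

By compactness, there are unit vectors $u,v\in\ker\omega_P$ with $d\omega_P(u,v)\le-\tau$, where $\tau>0$ is uniform along $\gamma$. Let $J$ be the Jacobian of $W$ at $P$, and let $\bar x=x/\omega(x)$, evaluated at $P$. Define the loop

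$$r(t)=L\big[(\cos2\pi t-1)u+(\sin2\pi t)v\big],\qquad0\le t\le1 .$$

Direct integration gives $\int_0^1\dot r\cdot Jr\,dt=\pi L^2d\omega_P(u,v)$. Choose a uniform constant $L$ so large that

$$c_P:=\omega_P(y)+\pi L^2d\omega_P(u,v)\le-2 .$$

Let $k(0)=0$ and $\dot k=c_P-\omega_P(y)-\dot r\cdot Jr$. Then $k(1)=0$. The curve

$$\theta(t)=P+\varepsilon r(t)+\varepsilon^2\big(ty+k(t)\bar x\big)$$

joins $P$ to $P+\varepsilon^2y$ and stays within $C\varepsilon$ of $P$. Since $\omega_P(\dot r)=0$, expanding $W$ at $P$ gives

$$\omega(\dot\theta)=\varepsilon^2\big(\omega_P(y)+\dot k+\dot r\cdot Jr\big)+O(\varepsilon^3)\le-\varepsilon^2,\qquad\|\dot\theta\|\le C\varepsilon. \tag{7}$$

Traverse the curve at rate $\kappa=1/\lceil1/(b_3\varepsilon)\rceil$, where $b_3$ is a small constant. The required gradient $z=-\kappa G\dot\theta$ has $x\cdot z\ge\kappa\varepsilon^2$ and $\|z\|\le C\kappa\varepsilon$. Hence

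$$\frac{\|z\|}{(x\cdot z)^{2/3}}\le C(\kappa/\varepsilon)^{1/3}\le Cb_3^{1/3}<b_1 .$$

Lemmas 5 and 2 make this curve a run. Each of the $\varepsilon^{-2}$ loops lasts $1/\kappa=O(\varepsilon^{-1})$. ∎

**Proof of Theorem 2(b).** Let a tracking run have duration $t_*$ and length $\ell$. Put $a(t)=-\omega(\dot\theta)\ge0$ and $\mathcal A=\int a\,dt$. Write $y(t)=\gamma(\sigma(t))$, which is continuous and of bounded variation. Since $\theta-y$ vanishes at both ends, integration by parts gives

$$\int W(\theta)\cdot d\theta-\int W(y)\cdot dy=\int\big(W(\theta)-W(y)\big)\cdot d\theta-\int(\theta-y)\cdot dW(y).$$

The right side has absolute value at most $C\varepsilon(\ell+1)$. Therefore

$$\mathcal A+\int_\gamma\omega\le C\varepsilon(\ell+1).$$

For small $\varepsilon$, this implies $\ell=\Omega(1/\varepsilon)$ and $\mathcal A\le2C\varepsilon\ell$. Lemma 5(a) and Hölder's inequality give

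$$\ell\le C\int a^{2/3}dt\le C\mathcal A^{2/3}t_*^{1/3}.$$

Thus $t_*=\Omega(\ell^3/\mathcal A^2)=\Omega(\ell/\varepsilon^2)=\Omega(\varepsilon^{-3})$. ∎

**Proof of Theorem 2(c).** Split each loop into $1/\kappa$ equal parameter intervals. This gives $O(\varepsilon^{-3})$ chords with deterministic endpoints. By (7), a chord $v$ that starts at $\theta$ satisfies

$$\|v\|\le C\kappa\varepsilon,\qquad\omega_\theta(v)\le-\kappa\varepsilon^2+C\kappa^2\varepsilon^2\le-\kappa\varepsilon^2/2 .$$

Put $z=-G(\theta)v$. After decreasing $b_3$ if necessary, Lemma 5(b) shows that $Z_\theta$ contains a ball of radius $b_4\varepsilon^3$ around $z$, for a constant $b_4>0$. Hence $h(n)\ge n\cdot z+b_4\varepsilon^3$ for every unit vector $n$.

The gradients available from a batch form a polytope with support function

$$\hat h(n)=\frac1N\sum_{i,m}\big(n\cdot\xi(s_{im})\big)^+ .$$

Its expectation is $h(n)$, and $\|\xi\|\le CB^2$. Symmetrization and the contraction inequality, applied separately to each turn, give

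$$\mathrm E\sup_{\|n\|\le1}\big(h(n)-\hat h(n)\big)\le CMB^2/\sqrt N .$$

By McDiarmid's inequality, this supremum is at most $CMB^2\sqrt{\log(2/\delta')/N}$ with probability at least $1-\delta'$. Take $\delta'$ to be $\delta$ divided by the number of chords. For the stated $N$, the bound is below $b_4\varepsilon^3$.

On this event the polytope contains $z$, and a linear program finds weights that produce the chord exactly. A union bound over the chords completes the proof. ∎

## H LIMITATIONS

- **Student class.** The global results concern linear softmax students with rich features. For general networks we prove only Lemma 1(a). The dichotomy is not claimed for $d\le3$.
- **Optimizer.** The preconditioner is a function of the parameters, which excludes history-dependent optimizers such as Adam. The ceiling in case (i) concerns the flow, and large discrete steps can overshoot it.
- **Number of classes.** The finite partition depends on the path. We do not show that a small, fixed set of classes, such as TACT's, has the same reach.
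- **Choice of weights.** The constructions use the desired path and the preconditioner. They show what reweighting can express, and do not reduce the number of rewards needed to discover a good path. The runs become slow when the twist is weak, and we have not measured the twist in a language model.
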